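# Thompson Sampling in High-Dimensional Gaussian Process MDPs: A Sharp Learnability Threshold at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Thompson sampling (TS) in reinforcement learning with Gaussian process (GP) priors are stated in terms of information gain, and they become vacuous as the state dimension $d$ grows. We show that one number decides whether this obstacle is real: the mean-square slope $\chi$ of the prior on transitions. We study deterministic episodic MDPs whose rewards and transitions are drawn from a multi-output GP, with no assumption on the value functions. If $\chi<1$, the Bayesian regret of TS per step, over $K$ episodes of horizon $H$, is $O(\varepsilon_K+\log(2H)/H+e^{-cd})$. Here $\varepsilon_K\to0$ depends on neither $d$ nor $H$, and it decays polynomially for the RBF kernel. If $\chi>1$ and actions are continuous, there are polynomial horizons at which every algorithm earns a vanishing fraction of the optimal return for $\exp(d^{\Omega(1)})$ episodes. The threshold is explicit for RBF and Matérn kernels.

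## 1 Introduction

A robot or a physical process typically has few controls and many state variables. Model-based reinforcement learning (RL) often places a GP prior on such a system and explores by TS, which acts optimally for one draw from the posterior. Can this work when the state has many coordinates?

Bayrooti et al. (2025) study TS in deterministic MDPs with a joint GP prior on rewards and transitions. They identify two weaknesses of earlier theory: strong structural assumptions and poor scaling with the state dimension. Their own bound, $\tilde O(\sqrt{T\Gamma(T)})$ over $T$ steps, assumes value functions with bounded first and second derivatives. It also involves the information gain $\Gamma(T)$ of the whole state-action space. This quantity is at least linear for $T\le d$, and its known upper bounds are informative only when $T$ is exponential in $d$.

In this work, we remove the assumption on value functions and determine when the dependence on $d$ can be removed too. The answer changes abruptly at the lengthscale where the random dynamics become chaotic.

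### 1.1 Contributions

Below the threshold, we prove a regret bound for TS whose rate and constants are free of the state dimension (Theorem 2). It holds when the agent executes the action sequence planned in its sample. The greedy execution of Bayrooti et al. loses at most a factor of order $\sqrt d$. The bound extends to a single trajectory without resets (Corollary 1).

Above the threshold, we prove a Bayesian regret lower bound of $\Omega(T\sqrt H)$ for every algorithm, valid for stretched-exponentially many episodes (Theorem 3). The hard environment is a draw from the ordinary GP prior. To our knowledge, these are the first results to locate the boundary of learnability for GP priors in high-dimensional RL.

### 1.2 Related work

**RL with TS.** Posterior sampling for RL was analyzed by Osband et al. (2013) and, with kernels, by Chowdhury and Gopalan (2019). For GP priors with Gaussian transition noise, Flynn et al. (2026) obtain Bayesian regret $\tilde O(H\sqrt{\gamma_TT})$, where $\gamma_T$ is the expected information gain. Takeno and Iwazaki (2026) show that the regret of TS cannot in general depend logarithmically on the failure probability, and they question a step in the proof of Bayrooti et al. We therefore study expected regret, and we take only the model and the algorithm from the latter paper.

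**Dimension and hardness.** Hu and Simchi-Levi (2026) obtain minimax rates with mild dependence on the state dimension. They require bounded Sobolev transition densities, which excludes deterministic dynamics. Exponential lower bounds are known for specially constructed systems in RL, linear control and imitation learning (Du et al., 2020; Tsiamis et al., 2022; Simchowitz et al., 2025).

**Order and chaos.** The dynamical transition at $\chi=1$ and its distance recursion come from the mean-field theory of random networks (Sompolinsky et al., 1988; Poole et al., 2016). Dunlop et al. (2018) and Kozdoba and Mannor (2026) study the corresponding collapse for compositions of independent GPs. Forgetting of initial conditions is known as the echo state property (Jaeger, 2001). Steering a chaotic system by tiny perturbations goes back to Shinbrot et al. (1990). These works do not address regret.

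## 2 Problem formulation

The state space is $\mathbb R^d$ and the action set $\mathcal A\subset\mathbb R^{d_A}$ is compact. Write $z=(s,a)$. Episode $k\le K$ starts at a point $x_k$ of the unit ball, fixed in advance. At step $h\le H$, the agent chooses $a_{h,k}$ and observes exactly the reward $f_R(z_{h,k})$ and the next state $s_{h+1,k}=f_S(z_{h,k})$. The optimal values satisfy
$$Q^\star_h(z)=f_R(z)+V^\star_{h+1}(f_S(z)),\qquad V^\star_h(s)=\max_aQ_h^\star(s,a),\qquad V^\star_{H+1}=0.$$
With $T=KH$,
$$\mathrm{Regret}(T)=\sum_{k=1}^K\Big(V_1^\star(x_k)-\sum_{h=1}^Hf_R(z_{h,k})\Big).$$
Expectations include the draw of $f=(f_R,f_S)$. A *word* $w$ is a finite action sequence, of length $|w|$. For a model $g$, we write $g_w(s)$ for the state reached by playing $w$ from $s$.

**Multi-output Gaussian processes.** We use the coregionalized kernel $\kappa(|z-z'|^2)B$, where $\kappa(0)=1$ and $B$ is the covariance of the $d+1$ outputs. Let $\phi$ be a feature map of the scalar kernel, and set
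$$\chi=-2\kappa'(0),\qquad \psi(q)=2-2\kappa(q).$$
Under Assumption 1 below, $\psi$ is increasing and strictly concave, and
$$\|\phi(z)\|=1,\quad\|\phi(z)-\phi(z')\|^2=\psi(|z-z'|^2)\le\chi|z-z'|^2,\quad\|D\phi(z)v\|^2=\chi|v|^2.\tag1$$
Before episode $k$, the posterior is a GP with mean $\mu_k$ and marginal covariance $\sigma_k^2(z)B$. Here $\sigma_k(z)$ is the distance from $\phi(z)$ to the span of the features already observed. Thus $\sigma_k\le1$, and $\sigma_k$ is $\sqrt\chi$-Lipschitz.

## 3 Reinforcement learning with GP sampling

**Assumption 1.** $f\sim\mathrm{GP}(0,\kappa(|z-z'|^2)B)$, where:

1. $\kappa(q)=\int e^{-tq/2}\,\Pi(dt)$ for a probability measure $\Pi$ on $(0,\infty)$ with $\int t^{1+\gamma}\,\Pi(dt)<\infty$ for some $\gamma\in(0,1]$.
2. The state block of $B$ has $\operatorname{tr}B_S=1$, and $\Lambda^{-1}B_0\preceq B\preceq\Lambda B_0$ for $B_0=\operatorname{diag}(1,I_d/d)$.

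Throughout, positive constants $c,C,\dots$ depend only on $\kappa,\Lambda,\mathcal A$, and never on $d,H,K$.

**Remark 1.** The RBF kernel with lengthscale $\ell$ has $\chi=1/\ell^2$. The Matérn kernel with $\nu>1$ corresponds to $t=\nu/(\ell^2G)$ with $G\sim\mathrm{Gamma}(\nu,1)$, so $\chi=\nu/((\nu-1)\ell^2)$. Rescaling states by $\sqrt d$ gives outputs with variance of order one and state lengthscale $\ell\sqrt d$, the scaling recommended by Hvarfner et al. (2024). Rewards and transitions may be correlated.

**Algorithm 1 (RL-GPS with the exact posterior).** In each episode $k$:

1. Draw $\hat f$ from the posterior and compute its optimal values $\hat Q_h,\hat V_h$.
2. Act by one of two rules:
   - *Planned:* play a word of length $H$ that is optimal for $\hat f$ from $x_k$.
   - *Greedy:* play $a_{h,k}\in\arg\max_a\hat Q_h(s_{h,k},a)$.
3. Condition on the observed rewards and transitions.

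Both rules are optimal for the sampled MDP from $x_k$. Ties are broken measurably.

## 4 Analysis

### 4.1 Stability of composed GPs

The first result replaces the smoothness assumption on value functions. Given $x,x'$, let $\mathcal R_g$ be the set of states reachable from either point under $g$, in zero or more steps. Call $g$ *stable from $x,x'$* if, for every word $w$,
$$|g_w(s)-g_w(s')|\le C_0\rho^{|w|}\quad\text{for all }s,s'\in\mathcal R_g,\tag{S1}$$
$$|g_w(s)|\le3\ \text{ and }\ \|Dg_w(s)\|\le C_0\rho^{|w|}\quad\text{whenever }\operatorname{dist}(s,\mathcal R_g)\le\delta_0.\tag{S2}$$
Let $\mathcal U\subset\mathbb R^{d+d_A}$ be the centered ball of radius $R=5+\max_{a\in\mathcal A}|a|$.

**Theorem 1.** Let Assumption 1 hold with $\chi<1$. There are constants $C_0\ge1$, $\rho\in(0,1)$ and $\delta_0,\delta_1>0$ with the following property. For any $x,x'$ in the unit ball, with probability at least $1-Ce^{-cd}$, every $g$ with $\|g_S-f_S\|_{C^1(\mathcal U)}\le\delta_1$ is stable from $x,x'$.

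The proof is in Appendix A.

### 4.2 Performance analysis

Define $\varepsilon_K=K^{-c}$ if the kernel is RBF or $\mathcal A$ is finite, and $\varepsilon_K=\exp(-c\sqrt{\log K})$ otherwise.

**Theorem 2 (Below the threshold).** Let Assumption 1 hold with $\chi<1$. For all $d,H,K$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Regret}(T)\le CT\Big(\varepsilon_K+\frac{\log(2H)}H+e^{-cd}\Big)\qquad\text{(planned)},$$
$$\mathbb E\,\mathrm{Regret}(T)\le CT\Big(\sqrt d\,\varepsilon_K+\frac{\log(2dH)}H+e^{-cd}\Big)\qquad\text{(greedy)}.$$
The middle terms can be dropped if all episodes start at the same state.

**Corollary 1 (No resets).** In the same setting, suppose each episode starts where the previous one ended. The expected total reward of the planned rule is within $CT(\varepsilon_K+1/H+e^{-cd})$ of the expected optimal $T$-step return from $x_1$.

**Theorem 3 (Above the threshold).** Let Assumption 1 hold with $\chi>1$, and let $\mathcal A$ contain a line segment. Suppose $|x_k|\le1/2$, $|x_k-x_{k'}|\ge1/4$ for $k\ne k'$, and
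$$H\ge C,\qquad d\ge H^5,\qquad\log(dK)\le\sqrt H/\log^2H.$$
Then $\mathbb EV_1^\star(x_k)\ge cH^{3/2}$, whereas every algorithm has $\mathbb E|f_R(z_{h,k})|\le C\sqrt H/\log H$ for all $h,k$. Hence
$$\mathbb E\,\mathrm{Regret}(T)\ge cT\sqrt H.$$
The algorithm may know the prior, randomize, and adapt within episodes.

**Remark 2 (The phase transition).** Take $\mathcal A=[0,1]$, $H=\lfloor d^{1/5}\rfloor$ and $K=\lfloor\exp(d^{1/11})\rfloor$, with initial states as in Theorem 3. Independent uniform points on the sphere of radius $1/2$ qualify with probability tending to one. As $d\to\infty$, the regret per step of both versions of TS tends to zero if $\chi<1$. That of every algorithm tends to infinity if $\chi>1$. The critical lengthscale is $1$ for RBF and $\sqrt{\nu/(\nu-1)}$ for Matérn kernels.

### 4.3 Proofs of Theorems 2 and 3 in outline

Appendix B proves Theorem 2 in four steps.

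**Step 1: Counting unfamiliar episodes.** By stability, the state is nearly determined by the last few actions. The number of episodes that meet large uncertainty is therefore independent of $d$.

**Step 2: Connecting the sample to the truth.** We join $f$ to $\hat f$ by a path of posterior samples, along which trajectories move little.

**Step 3: Comparing returns.** Returns can have gradients of size $\sqrt d$. The velocity of the path is conditionally independent of these gradients, which cancels this factor.

**Step 4: Accumulating regret.** We sum over episodes and treat the greedy rule.

Appendix C proves Theorem 3. Chaos keeps all visited states apart, so the learner does essentially no better than in a system with tiny transition noise. In that system, only recent actions can be used to steer toward reward. An agent who knows the noiseless system can instead choose among $e^{cH^2}$ well-separated trajectories.

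### 4.4 An isometry lemma for multi-output GPs

Both proofs must handle a function that is applied to its own outputs. A *query* returns one of three things:

- a value $f(z)$, with feature $\phi(z)$;
- a derivative $Df(z)v$, with feature $D\phi(z)v$;
- a fresh independent $N(0,B)$ vector, whose feature is a new unit vector orthogonal to all others.

A *procedure* makes $n$ queries, each determined by the earlier answers. Denote the features by $u_i$ and the answers by $y_i=(y_{i,R},y_{i,S})$. We write $a=e^{\pm\eta}b$ for $e^{-\eta}b\le a\le e^\eta b$.

**Lemma 1.** For any procedure, the following hold simultaneously for all $t\in\mathbb R^n$.

(a) $|\sum_it_iy_{i,R}|\le Z\|\sum_it_iu_i\|$, where $Z^2/B_{RR}$ is chi-squared with $n$ degrees of freedom. Over any $N$ procedures with at most $n$ queries each, $\mathbb E\max Z^2\le C(n+\log N)$.

(b) If $0<\eta\le1$ and $n\le c\eta^2d$, then with probability at least $1-2e^{-c\eta^2d}$,
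$$\Big|\sum_it_iy_{i,S}\Big|^2=e^{\pm\eta}\Big\|\sum_it_iu_i\Big\|^2.$$

We also need uniform derivative bounds. Put $\tilde g=(g_R/\sqrt d,g_S)$. Call $g$ *regular* if, on $\mathcal U$,
$$|\tilde g|\le L,\qquad\|D\tilde g\|\le L,\qquad\|D\tilde g(z)-D\tilde g(z')\|\le L|z-z'|^{\gamma/2}.$$

**Lemma 2.** For a constant $L\ge1$:

(a) $f$ is regular with probability at least $1-Ce^{-d}$. So is $f-\mu_k$, conditionally on any data.

(b) There is a random variable $Y$ with $\mathbb EY^2\le Cd$ that bounds $|f_R|$ on $\mathcal U$ and on all trajectories started in the unit ball.

(c) For the RBF kernel, with probability at least $1-Ce^{-d}$, $f_S$ extends holomorphically to the complex ball of radius $R$ and is bounded there by $L$.

Both lemmas are proved in Appendix D.

## 5 Conclusion

In high-dimensional deterministic GP environments, the transition to chaos is also a transition in learnability. On the ordered side, TS learns at a rate independent of the state dimension. On the chaotic side, no algorithm approaches the optimal return for a very long time. Worst-case information gain does not detect this change, since it is linear for $T\le d$ on both sides.

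**Limitations.** The critical case $\chi=1$ remains open, and our exponents are not optimized. The term $e^{-cd}$ makes Theorem 2 a statement about large $d$. Theorem 3 uses continuous actions and varying initial states. We assume exact sampling and planning.

## Appendix A. Proof of Theorem 1

Fix $\eta\in(0,1]$ with $\rho_1=(e^\eta\chi)^{1/2}<1$. We may assume that $d$ exceeds any given constant and that $f$ is regular.

### First step: Fixed words

Let $o\in\{x,x'\}$, and fix words $u,v,w$ of bounded length, with $w$ nonempty. With probability at least $1-Ce^{-cd}$,
$$|f_u(o)|\le1.7,\qquad|f_{uv}(o)-f_v(x')|\le3\rho_1^{|v|},\qquad\|Df_w(f_u(o))\|\le C_1\sqrt{|w|}\,\rho_1^{|w|},\tag2$$
where $C_1$ does not depend on the lengths. The first two bounds follow from (1) and Lemma 1(b), applied to the two trajectories.

For the third, split the coordinates into at most $C_1^2|w|$ blocks of size at most $c\eta^2d/(2|w|)$. For one block, query the trajectory of $uw$. Then use derivative queries to push each basis vector of the block through the last $|w|$ Jacobians. This takes at most $c\eta^2d$ queries. By Lemma 1(b) and linearity, every vector supported on the block contracts by a factor $\rho_1$ at each step. Cauchy–Schwarz over the blocks gives the bound.

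### Second step: All short words

Choose constants in the following order.

1. Choose $m$ with $C_1\sqrt m\,\rho_1^m\le1/4$.
2. Choose $\delta>0$ so that, for an $m$-step trajectory with states of norm at most $1.7$, moving the start by $2\delta$ keeps the norms below $2$ and changes the Jacobian by at most $1/8$. Regularity allows this independently of $d$.
3. Choose a multiple $M$ of $m$ with $3\rho_1^M\le\delta/16$.

Apply (2) to all words of length at most $2M$ over a finite net of $\mathcal A$. By regularity, states and Jacobians over $2M$ steps are continuous in the actions and in the map (in $C^1$), with a modulus independent of $d$.

A sufficiently fine net and a sufficiently small $\delta_1$ therefore give the following, for every $g$ in the theorem and all $|u|\le M$, $|v|=M$, $|w|=m$:

(i) $|g_{uv}(o)-g_v(x')|\le\delta/8$.

(ii) If $|s-g_u(o)|\le\delta$, then $\|Dg_w(s)\|\le1/2$, and all states on the way from $s$ have norm at most $3$.

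The union bound involves only a constant number of events.

### Third step: All words

Let $\mathcal C=\{g_u(o):|u|\le M,\ o\in\{x,x'\}\}$. Suppose $\operatorname{dist}(s,\mathcal C)=r\le\delta$ and $|w|=m$. By (ii), $g_w(s)$ is within $r/2$ of some $g_{uw}(o)$. That point lies in $\mathcal C$, or within $\delta/8$ of it by (i) applied to the last $M$ letters. Thus
$$\operatorname{dist}(g_w(s),\mathcal C)\le r/2+\delta/8.$$
So the $\delta$-neighborhood of $\mathcal C$ is invariant under $m$-step maps, and $\mathcal R_g$ lies within $\delta/4$ of $\mathcal C$. Iterating (ii) proves (S2) with $\delta_0=\delta/2$ and $\rho=2^{-1/m}$.

For $s\in\mathcal R_g$ and $|v|=M$, contraction and (i) give $|g_v(s)-g_v(x')|\le\delta/4$. Any two reachable states are therefore within $\delta_0$ after $M$ common actions. Applying (S2) on the segment between them proves (S1). ∎

We record one consequence for a regular stable $g$. For $s\in\mathcal R_g$ and words $w=(a_j)$, $w'=(a_j')$ of equal length,
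$$|g_w(s)-g_{w'}(s)|\le C\max_j|a_j-a_j'|.\tag{S3}$$
If the maximum is at most $\delta_0/L$, change one action at a time and sum the geometric series from (S2). Otherwise, use boundedness of the states.

## Appendix B. Proof of Theorem 2

Fix $\epsilon\in(0,\epsilon_0]$, where $\epsilon_0$ is a small constant. Let $m=O(\log(1/\epsilon))$ be the least integer with $C_0\rho^m\le\epsilon^2/4$. Call episode $k$ *familiar* if $\sigma_k(z_{h,k})\le\epsilon$ for all $h>m$, and let $P_k$ be the probability that it is not. In episode $k$, "stable" means stable from $x_k,x_1$.

### First step: Counting unfamiliar episodes

Suppose $f$ is regular and stable, and in the RBF case satisfies Lemma 2(c). Let
$$\mathcal Z_m=\{(f_v(x_1),a):|v|\le m,\ a\in\mathcal A\}.$$
We claim that $\phi(\mathcal Z_m)$ lies within $\epsilon^2/4$ of a subspace of dimension $N$, where
$$N\le e^{Cm}\ \text{ for RBF or finite }\mathcal A,\qquad N\le e^{Cm^2}\ \text{ in general.}\tag3$$
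For finite $\mathcal A$, count the words. In general, round the actions to a $c\epsilon^2$-net and use (S3).

For RBF we use holomorphy, in the spirit of Cohen and DeVore (2016). Perturb each action of a real word by a complex vector of norm at most $r_0$. By Lemma 2(c) and Cauchy's estimates, the state deviations satisfy
$$\Delta_{h+1}=J_h\Delta_h+O(r_0+|\Delta_h|^2)$$
as long as they are at most $1/2$. Here $J_h$ is the state Jacobian along the real trajectory. By (S2), $|\Delta_{h+1}|\le C(r_0+\max_{j\le h}|\Delta_j|^2)$. For a small constant $r_0$, induction gives $|\Delta_h|\le2Cr_0$ for all $h$.

The feature map $\phi(z)=e^{-\chi z\cdot z/2}\bigoplus_n\sqrt{\chi^n/n!}\,z^{\otimes n}$ is entire, with $\|\phi(z)\|=e^{\chi|\operatorname{Im}z|^2}$. The final feature is therefore a bounded holomorphic function of the perturbations. For perturbations of norm at most $r_0/2$, Cauchy's estimate on complex lines shows that its Taylor polynomial of degree $n$ has error at most $C2^{-n}$. This polynomial has at most $2^{n+(m+1)d_A}$ coefficients, and $e^{Cm}$ expansion centers suffice. Taking $n=Cm$ and the span of all coefficients proves (3).

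By (S1), each $\phi(z_{h,k})$ with $h>m$ is within $r=\epsilon^2/2$ of this subspace. We now use a determinant argument as in DeVore et al. (2013). Suppose $2N$ episodes in which $f$ is stable are unfamiliar, and select a witness with $\sigma_k>\epsilon$ from each. The Gram determinant of their features exceeds $\epsilon^{4N}$.

On the other hand, the largest $N$ eigenvalues of this Gram matrix average at most $2$, and the rest average at most $2r^2$. So the determinant is at most $(4r^2)^N=\epsilon^{4N}$, a contradiction. Theorem 1 and Lemma 2 now give
$$\sum_kP_k\le2N+CKe^{-cd}.\tag4$$

### Second step: Connecting the sample to the truth

Fix an episode and drop the index $k$. Put $e=f-\mu$ and $\hat e=\hat f-\mu$. We use the rotation of Maurey and Pisier (Pisier, 1986): for $\theta\in[0,\pi/2]$,
$$f^\theta=\mu+e\cos\theta+\hat e\sin\theta,\qquad\dot f^\theta=-e\sin\theta+\hat e\cos\theta.$$
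Given the data, $f^\theta$ has the posterior law and $\dot f^\theta$ is an independent copy of $e$. In particular, $f^\theta$ has the prior law unconditionally.

Let $\mathcal E$ be the event that $f,e,\hat e$ are regular, every $f^\theta$ is stable, and
$$|e_S(z)|+|\hat e_S(z)|\le\beta(\sigma(z)+\epsilon)\ \text{ on }\mathcal U,\qquad\beta=C\sqrt{\log(1/\epsilon)}.\tag5$$
On $\mathcal E$, every $f^\theta$ is regular with constant $3L$, which we still call regular.

We have $\Pr(\mathcal E^c)\le Ce^{-cd}$. For stability, apply Theorem 1 on a grid of $\theta$ of constant size, since $\theta\mapsto f_S^\theta$ is $C$-Lipschitz in $C^1(\mathcal U)$ when $e,\hat e$ are regular. For (5), given the data,
$$\Pr\big(|e_S(z)|>(1+t)\sigma(z)\big)\le e^{-dt^2/(2\Lambda)}.$$
Take a union bound over an $\epsilon$-net of $\mathcal U$ of size $(C/\epsilon)^{d+d_A}$, and extend by Lipschitz continuity.

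Let $z_h^\theta(w)=(s_h^\theta,a_h)$ be the trajectory of a word $w$ under $f^\theta$. Hold $w$ fixed at the word actually played. On $\mathcal E$, the chain rule, (S2) and (5) give
$$|\partial_\theta s_h^\theta|\le C\beta\sum_{j<h}\rho^{h-j}\big(\sigma(z_j^\theta)+\epsilon\big).$$
In a familiar episode, $\sigma(z_j^0)\le\omega_j:=\epsilon+\rho^{(j-m)/2}$ for all $j$. These weights satisfy $\sum_{j<h}\rho^{h-j}\omega_j\le C\omega_h$.

Set $U(\theta)=\max_h|s_h^\theta-s_h^0|/\omega_h$. Then $\sigma(z_j^\theta)+\epsilon\le(2+U(\theta))\omega_j$, so
$$U(\theta)\le C\beta\int_0^\theta(2+U(t))\,dt.$$
Grönwall's inequality gives $2+U\le2e^{C\beta}\le C\epsilon^{-1/2}$. Since $\omega_h\le2\epsilon$ for $h>2m$, on $\mathcal E$ and in a familiar episode we obtain
$$|s_h^\theta-s_h^0|+\sigma(z_h^\theta)\le C_2\sqrt\epsilon\qquad\text{for all }\theta\text{ and all }h>2m.\tag6$$
We choose $\epsilon_0\le1/2$ so that $C_2\sqrt{\epsilon_0}\le\min(\delta_0,1)$.

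### Third step: Comparing returns

For any word $w$ of length $H$, let $F^\theta(w)=\sum_hf_R^\theta(z_h^\theta(w))$. With $J_j=D_sf_S^\theta(z_j^\theta)$, the chain rule gives $\partial_\theta F^\theta(w)=\sum_hX_h^\theta(w)$, where
$$X_h^\theta(w)=\dot f_R^\theta(z_h^\theta)+\langle p_h,\dot f_S^\theta(z_h^\theta)\rangle,\qquad p_h=\sum_{j=h+1}^H(J_{j-1}\cdots J_{h+1})^\top\nabla_sf_R^\theta(z_j^\theta).$$

Fix $\theta$, and condition on the data and on a regular stable $f^\theta$. Then $|p_h|\le C\sqrt d$ by (S2). Since $B\preceq\Lambda B_0$, the centered Gaussian process $w\mapsto X_h^\theta(w)$ has standard deviation at most $C\sigma(z_h^\theta(w))$. Its canonical metric is at most
$$C\big(|z_h-z_h'|+|p_h-p_h'|/\sqrt d\big).$$

Suppose two words differ by at most $\rho^n$ at every step within $n$ of $h$. By (S1) and (S3), $|z_j-z_j'|\le C\rho^n$ for $h\le j\le h+n$. Telescoping, with (S2) and Hölder continuity, shows that the corresponding Jacobian products differ by at most $C(j-h)\rho^{j-h}\rho^{n\gamma/2}$. The terms with $j>h+n$ contribute at most $C\sqrt d\,\rho^n$ to $p_h$. Hence $|p_h-p_h'|\le C\sqrt d\,\rho^{n\gamma/2}$.

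The words can thus be covered by $e^{Cn^2}$ sets of canonical diameter $C\rho^{n\gamma/2}$. The metric entropy at radius $r$ is at most $C\log^2(C/r)$, uniformly in $d$ and $H$. For $\tau\in(0,1]$, define
$$S_h^\theta(\tau)=\sup\{|X_h^\theta(w)|:\sigma(z_h^\theta(w))\le\tau\},$$
with value zero if the set is empty or $f^\theta$ is not regular and stable. The inequalities (11) of Appendix D give
$$\|S_h^\theta(\tau)\|_{L^2}\le C\tau\,(1+\log(1/\tau)).$$

On $\mathcal E$, for the played word and $h>2m$, (6) implies
$$|X_h^\theta(w)|\le S_h^\theta(C_2\sqrt\epsilon)+S_h^\theta(1)\mathbf 1\{\text{unfamiliar}\}.$$
For $h\le2m$, use $S_h^\theta(1)$. Off $\mathcal E$, bound both returns by Lemma 2(b). Integration in $\theta$ and Cauchy–Schwarz give
$$\mathbb E|F^{\pi/2}(w)-F^0(w)|\le C\big(m+H\epsilon^{1/3}+H\sqrt{P_k}+He^{-cd}\big).\tag7$$

### Fourth step: Bounding the total regret

The posterior sampling identity $\mathbb EV_1^\star(x_k)=\mathbb E\hat V_1(x_k)$ shows that the expected regret of the episode is
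$$\mathbb E[\hat V_1(x_k)-F^{\pi/2}(w)]+\mathbb E[F^{\pi/2}(w)-F^0(w)].$$

*Planned rule.* The first term vanishes. By (4) and (7),
$$\mathbb E\,\mathrm{Regret}(T)\le CT\big(\epsilon^{1/3}+m/H+\sqrt{N/K}+e^{-cd}\big).\tag8$$
Take $\epsilon=\epsilon_0\max(\varepsilon_K,1/H)^3$. If the constant in $\varepsilon_K$ is small enough, (3) gives $N\le C\sqrt K$, and the claim follows.

*Greedy rule.* With $\hat s_h=s_h^{\pi/2}$, the quantity in the first term telescopes to $\sum_hG_h$, where $G_h=\hat V_h(\hat s_h)-\hat Q_h(\hat s_h,a_h)$. Work on $\mathcal E$; its complement is handled as before.

By (S2), the return of every word under $\hat f$ is $C\sqrt d$-Lipschitz on the $\delta_0$-ball around $\hat s_h$. So are $\hat V_h$ and $\hat Q_h(\cdot,a_h)$, and these agree at the true state $s_h^0$. Thus $G_h\le C\sqrt{d\epsilon}$ whenever (6) applies.

For the other steps, we show that $G_h\le W$ with $\mathbb EW^2\le C$. Let $\mathcal N_n$ consist of the points $(\hat f_v(o),a)$ with $o\in\{x_k,x_1\}$, $|v|\le n$, and all actions in a fixed $\rho^n$-net. It has at most $e^{C(n+1)^2}$ elements. By (S1) and (S3), it is a $C\rho^n$-net of $\mathcal R_{\hat f}\times\mathcal A$.

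Apply Lemma 1(a) to $\hat f$ for each pair of points in $\mathcal N_n\cup\mathcal N_{n+1}$, and let $Z_n$ be the largest resulting $Z$. Then $\mathbb EZ_n^2\le C(n+1)^2$. Chaining through these nets, reachable points with $|z-z'|\le C\rho^n$ satisfy
$$|\hat f_R(z)-\hat f_R(z')|\le C\sum_{i\ge n}\rho^iZ_i.$$
Now replace the first action of an optimal word from $\hat s_h$ by $a_h$. After $n$ steps the two trajectories are $C\rho^n$-close, so
$$G_h\le W:=C\sum_{i\ge0}(i+1)\rho^iZ_i.$$
Consequently (8) holds with an additional term $CT\sqrt{d\epsilon}$. Take $\epsilon=\epsilon_0\max(\varepsilon_K,1/(dH))^3$.

*Equal initial states.* The first $m$ points of each episode now belong to $\mathcal Z_m$. We may define familiarity using all steps and take $\omega_j=\epsilon$. Then (6) holds for all $h$ and the term $m/H$ disappears. Take $\epsilon=\epsilon_0\varepsilon_K^3$. ∎

**Proof of Corollary 1.** Now $x_k$ is determined by the data, so the posterior sampling identity still holds. Each $f^\theta$ agrees with $f$ on the data, so $x_k$ is reachable from $x_1$ under each $f^\theta$. Stability from $x_1$ therefore suffices, and every visited point lies within $C_0\rho^m$ of $\mathcal Z_m$. The proof for equal initial states applies.

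Finally, replay the $k$th block of an optimal $T$-step word from $x_k$. When $f$ is regular and stable, this loses at most $W$, defined with $f$ in place of $\hat f$. The optimal $T$-step return is then at most $\sum_kV_1^\star(x_k)+KW$. Lemma 2(b) handles the remaining event. ∎

## Appendix C. Proof of Theorem 3

Put $\eta=H^{-5/4}$. Since $\psi'(0)=\chi>1$, there are constants $\chi_1>1$ and $q_0\in(0,1/16]$ such that, for large $H$,
$$e^{-\eta}\psi(q)\ge\min(\chi_1q,q_0)\qquad\text{for all }q\ge0.$$

We also use a *noisy system*. At each step it returns $f(z)+\lambda\xi$ as the reward and next state, where $\xi\sim N(0,B)$ is fresh and $\lambda\le1/H$. The original system has $\lambda=0$.

**Distances.** A *scheduled trajectory* follows a fixed word of length at most $H$ from a fixed point of norm at most $1/2$. Consider any family of $e^{CH^2}$ scheduled trajectories, which may share noise vectors. Apply Lemma 1(b) to every pair, noting that $\eta^2d\ge H^{5/2}$. With probability at least $1-e^{-H^2}$, all noninitial states have norm in $[0.9,1.1]$, and
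$$q_+=e^{\pm\eta}\big(\psi(q+\alpha)+2\lambda^2\big).\tag9$$
Here $q$, $\alpha$ and $q_+$ are the squared distances between two states, their actions and their successors, for any two steps with distinct noise vectors. This has two consequences.

- *Growth.* $q_+\ge\min(\chi_1(q+\alpha),q_0)$. In particular, a squared distance in $[q_0,5]$ stays there.
- *Forgetting.* Two solutions of (9) that start in $[q_0,5]$ and have the same sequence of $\alpha$'s differ by $O(\eta)$ after $C\log H$ or more steps.

For forgetting, observe that the slope of $\log q\mapsto\log(\psi(q+\alpha)+2\lambda^2)$ lies between $0$ and $q\psi'(q)/\psi(q)$. By strict concavity this is at most $1-c$ on $[q_0,5]$.

**Rounding.** Suppose $f$ is regular and a trajectory has states of norm at most $3$. Changing any of its last $n$ actions by at most $(2L)^{-n}/d$, with the noise held fixed, moves each of its points by at most $1/d$. Let $\mathcal A_n\subset\mathcal A$ be a net of this mesh. For $n\ge\log d$, it has at most $e^{Cn}$ elements.

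### First step: Visited states are separated

Let $\mathcal D$ be the event that all $T$ visited states have norm at most $2$ and pairwise distances at least $\sqrt{q_0}/2$.

In the original system, consider all trajectories from $x_1,\dots,x_K$ with actions in $\mathcal A_H$. Take two states with different (episode, step) labels, and trace both backward until one is initial. We reach two different initial states, or an initial and a noninitial state. In either case their distance is at least $1/4$. By growth, the original squared distance is at least $q_0$. Rounding then gives $\Pr(\mathcal D^c)\le Ce^{-H^2}$ for every algorithm.

### Second step: Comparison with the noisy system

On $\mathcal D$, we bound the scalar Gram matrix $\mathbf K$ of the visited points from below. The vectors $\tilde z_i=(1,z_i)$ have norms in $[1,C]$ and satisfy $|\tilde z_i\wedge\tilde z_j|\ge|z_i-z_j|$. Their cosines therefore obey $|c_{ij}|\le1-c$ for $i\ne j$. For $n=\lceil C\log T\rceil$, diagonal dominance gives $(c_{ij}^n)\succeq I/2$.

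Every term of the expansion
$$e^{-t|z_i-z_j|^2/2}=e^{-t|\tilde z_i|^2/2}e^{-t|\tilde z_j|^2/2}\sum_{l\ge0}\frac{t^l}{l!}\langle\tilde z_i,\tilde z_j\rangle^l$$
is positive semidefinite. Keep the term $l=n$, and integrate over a compact subinterval of $(0,\infty)$ with positive $\Pi$-mass. This yields $\mathbf K\succeq b_TI$ with $b_T=c^n/n!\le1$.

Set $\lambda^2=b_T/(T(d+1))$. Since $T\le dK$,
$$\tfrac12\log(dH)\le\log(1/\lambda)\le C\sqrt H/\log H.$$

Fix the algorithm's random seed, so that each visited point is a function of the earlier observations. Multiply the conditional densities of the observations. On $\mathcal D$, the result is the $N(0,\mathbf K\otimes B)$ density in the original system and the $N(0,(\mathbf K+\lambda^2I)\otimes B)$ density in the noisy one. In both, $\mathbf K$ is the same function of the observations.

Since $\mathbf K^{-1}\succeq(\mathbf K+\lambda^2I)^{-1}$, the first density is at most $(1+\lambda^2/b_T)^{T(d+1)/2}\le2$ times the second. Using Lemma 2(b) on $\mathcal D^c$,
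$$\mathbb E|f_R(z_{h,k})|\le2\,\mathbb E_\lambda\big[|f_R(z_{h,k})|\mathbf 1_{\mathcal D}\big]+C,\tag{10}$$
where $\mathbb E_\lambda$ refers to the noisy system.

### Third step: Rewards in the noisy system

Fix $h,k$, and let $m=\lceil C\log(1/\lambda)\rceil$ with $C$ large. By Lemma 2, irregular $f$ contributes $O(1)$ to (10).

If $h\le m$, round all actions of the episode to $\mathcal A_m$. This leaves $e^{Cm^2}$ scheduled trajectories, each using $O(m)$ queries. Lemma 1(a) bounds the expectation by $Cm$.

Let $h>m$. Write $\xi$ for the noise at steps $h-m,\dots,h-1$. For a prefix $u\in\mathcal A_H^{h-m-1}$ and a suffix $w\in\mathcal A_{m+1}^{m+1}$, let $z(u,w,\xi)$ be the point reached at step $h$. Let $U$ be the algorithm's rounded prefix. On $\mathcal D$, for regular $f$,
$$|f_R(z_{h,k})|\le1+\max_w|f_R(z(U,w,\xi))|.$$
The noise $\xi$ is independent of $f$, $U$ and the earlier noise jointly. Take $n=\lceil1/\eta\rceil$ independent copies $\xi^i$. The expectation of the last maximum is then at most
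$$\mathbb E\max_{u,w_1,\dots,w_n}\frac1n\sum_{i=1}^n|f_R(z(u,w_i,\xi^i))|.$$

Let $z^0(w,i)$ be the last point obtained by playing $w$ from the origin, with further independent noise indexed by $i$. As above, $\mathbb E\max_w|f_R(z^0(w,i))|\le Cm$. It remains to control the reward differences, whose features are
$$v_i=\phi(z(u,w_i,\xi^i))-\phi(z^0(w_i,i)).$$

For $i\ne j$, $\langle v_i,v_j\rangle$ is a sum of four kernel values, two with each sign. Each belongs to a pair of trajectories driven by $w_i$ and $w_j$, with distinct noises, during the last $m$ steps. So all four squared distances follow (9) with the same $\alpha$'s. They are at least $\lambda^2$ after one step, and at least $q_0$ after $m/2$ steps. By forgetting, they end within $O(\eta)$ of one another.

Hence, outside an event of probability $e^{-H^2}$, we have $|\langle v_i,v_j\rangle|\le C\eta$ for all choices of $u,w_1,\dots,w_n$. For all signs,
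$$\Big\|\frac1n\sum_i\pm v_i\Big\|^2\le\frac4n+C\eta\le C\eta.$$
On the exceptional event, this norm is at most $2$.

Each choice of $u,w_1,\dots,w_n$ defines a procedure with $O(H+nm)$ queries, and there are $e^{C(H^2+nm^2)}$ choices. By Lemma 1(a) and Cauchy–Schwarz, the expected maximum of the average absolute reward difference is at most
$$C\sqrt\eta\,(H+m\sqrt n)\le C(H^{3/8}+m).$$
With (10), this proves $\mathbb E|f_R(z_{h,k})|\le C\sqrt H/\log H$ for every algorithm.

### Fourth step: The optimal value

Return to the original system and fix $x_k$. Let $\mathcal A$ contain a segment starting at $a^0$ with unit direction $a^1$, and put $n=\lfloor H/5\rfloor$. Let $\mathcal W$ consist of the words of length $H$ with
$$a_t=a^0+i_t\chi_1^{-n}a^1\quad(t\le n),\qquad a_t=a^0\quad(t>n),$$
for integers $0\le i_t\le\chi_1^{n/2}$. These actions lie in $\mathcal A$ for large $H$, and $cH^2\le\log|\mathcal W|\le CH^2$.

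Work on the event that $f_S$ is $L$-Lipschitz on $\mathcal U$ and the distance estimates hold for this family. It depends only on $f_S$ and has probability at least $1/2$. For distinct $w,w'\in\mathcal W$, put $\Delta_h=\phi(z_h(w))-\phi(z_h(w'))$.

At the first disagreement, $\alpha\ge\chi_1^{-2n}$. By growth, $\|\Delta_h\|^2\ge\psi(q_0)$ for all $h\ge3n$. We also have $|\langle\Delta_h,\Delta_{h'}\rangle|\le C\eta$ for $h<h'$:

- If $h\le C\log H$, then $\|\Delta_h\|\le C(2L)^h\chi_1^{-n/2}\le\eta$.
- Otherwise, trace each of the four pairs in the inner product back to steps $1$ and $h'-h+1$, where its squared distance is at least $q_0$. Every $\alpha$ is at most $\chi_1^{-n}\le\eta$, so (9) holds with $\alpha=0$ and error $C\eta$. By forgetting, the four kernel values agree up to $O(\eta)$.

Therefore
$$\Big\|\sum_h\Delta_h\Big\|^2\ge cH-CH^2\eta\ge c'H.$$

Let $F(w)$ be the return of $w$, and let $M_w=\mathbb E[F(w)\mid f_S]$. Given $f_S$, the reward is a GP with covariance $\tau^2\kappa$, where $\tau^2=1/(B^{-1})_{RR}\ge1/\Lambda$. So $F(w)-F(w')$ has conditional variance at least $cH$.

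The Sudakov–Fernique inequality (Chatterjee, 2005) states that, of two Gaussian vectors with equal means, one whose increment variances are all at least as large has at least as large an expected maximum. Compare $F(w)$ with $M_w+c\sqrt H\,g_w$ for independent standard normals $g_w$. Evaluate the latter at $\arg\max_wg_w$, which is uniform on $\mathcal W$. This gives
$$\mathbb E\big[\max_wF(w)\mid f_S\big]\ge\frac1{|\mathcal W|}\sum_wM_w+c\sqrt{H\log|\mathcal W|}.$$
Off our event, the same bound holds without the last term.

The third step, applied to the algorithm that always plays $w$, gives $\mathbb EM_w\ge-CH^{3/2}/\log H$. Thus $\mathbb EV_1^\star(x_k)\ge cH^{3/2}$ for large $H$. Subtracting the learner's return and summing over episodes completes the proof. ∎

## Appendix D. Auxiliary proofs

Let $X$ be a centered separable Gaussian process with standard deviations at most $\tau$ and covering numbers $\mathcal N(r)$ in its canonical metric. The Dudley and Borell–TIS inequalities (Adler and Taylor, 2007) state that
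$$\mathbb E\sup|X|\le C\int_0^\tau\sqrt{\log(2\mathcal N(r))}\,dr,\qquad\Pr\big(\sup|X|\ge\mathbb E\sup|X|+t\big)\le e^{-t^2/(2\tau^2)}.\tag{11}$$

### D.1 Proof of Lemma 1

We use sequential Gaussian conditioning, as in Bolthausen (2014). Decompose $u_i=\sum_{j<i}t_{ij}u_j+\tau_ie_i$, where $e_i$ is a unit vector orthogonal to the earlier features.

If $\tau_i>0$, put $g_i=(y_i-\sum_{j<i}t_{ij}y_j)/\tau_i$. The query is determined by the past, so the GP conditioning formula shows that $g_i$ is $N(0,B)$ given the past. If $\tau_i=0$, then $y_i=\sum_{j<i}t_{ij}y_j$ almost surely, and we draw $g_i\sim N(0,B)$ independently.

The matrix $G=(g_1,\dots,g_n)$ has independent $N(0,B)$ columns. Moreover $y_i=G\iota(u_i)$, where the linear isometry $\iota$ sends each $e_i$ with $\tau_i>0$ to the $i$th basis vector.

For (a), let $Z$ be the norm of the reward row of $G$. The maximal inequality follows from $\mathbb E\exp(Z^2/(4B_{RR}))=2^{n/2}$ and Jensen's inequality.

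For (b), fix a unit vector $t$. Then $|G_St|^2$ is a weighted sum of squared independent standard normals. The weights sum to $1$ and are at most $\Lambda/d$. By Bernstein's inequality, it differs from $1$ by more than $\eta/4$ with probability at most $2e^{-c\eta^2d}$. A union bound over a $1/4$-net of the sphere, of size $9^n$, gives $\|G_S^\top G_S-I\|\le\eta/2$ with the stated probability. ∎

### D.2 Proof of Lemma 2

(a) Let $g$ be $f$ or a posterior residual. Conditioning only decreases variances, so it suffices to estimate them under the prior.

The spectral measure of the kernel is the law of $\omega\sim N(0,tI)$ with $t\sim\Pi$. For a unit vector $v$,
$$\|D\phi(z)v-D\phi(z')v\|^2=\mathbb E\,\langle\omega,v\rangle^2|e^{i\langle\omega,z-z'\rangle}-1|^2\le C|z-z'|^{2\gamma}.$$
In particular, $g$ has a $C^1$ version. Consider $X(z,u,v)=\sqrt d\,\langle u,D\tilde g(z)v\rangle$, indexed by $z\in\mathcal U$ and unit vectors $u,v$. Its variance is bounded, and its canonical metric is at most $C(|z-z'|^\gamma+|u-u'|+|v-v'|)$. Its covering numbers are therefore at most $(C/r)^{Cd}$. By (11),
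$$\mathbb E\sup_{\mathcal U}\|D\tilde g\|\le C,\qquad\mathbb E\sup_{|z-z'|\le r}\|D\tilde g(z)-D\tilde g(z')\|\le Cr^\gamma\sqrt{\log(C/r)}.$$
Dividing by $r^{\gamma/2}$ and summing over dyadic $r$ bounds the expected Hölder seminorm. The same argument bounds $\mathbb E\sup_{\mathcal U}|\tilde g|$. All three quantities are suprema of Gaussian variables with variance at most $C/d$, so the tail bound in (11) proves (a).

(b) Let $M_j=\sup_{|z|\le2^jR}|\tilde f(z)|$. By (11), $\mathbb EM_j\le C\sqrt{j+1}$ and $\Pr(M_j>2^j)\le Ce^{-c4^j}$. Let $J\ge0$ be the first index with $M_J\le2^J$. The set $\{|s|\le2^J\}$ is invariant under all actions, so $Y=2^J\sqrt d$ has the required properties.

(c) The entire feature map in Appendix B defines an entire extension of $f$. On the complex ball, this feature map is bounded and Lipschitz with constants independent of $d$. Apply (11) to the real and imaginary parts of $f_S$, as in (a). ∎
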